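# Sample Complexity of Barrier-Certified Continuous-time Reinforcement Learning in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for continuous-time reinforcement learning place the value function in a reproducing kernel Hilbert space (RKHS) and enforce safety by a barrier-certified quadratic program. We study how many cost observations are needed when the only structural assumption is that the Hamilton–Jacobi–Bellman equation has a solution of RKHS norm at most $B$. The system is known and control-affine, the discount rate is $\beta>0$, the control cost is quadratic, and the unknown state cost is observed pointwise. Let $\rho=\Lambda B^2/(\beta\varepsilon)$, where $\Lambda$ measures the derivatives of the kernel in the actuated directions. In the worst case over systems and kernels, finding an $\varepsilon$-optimal safe policy takes $e^{\Theta(\rho)}$ observations, up to a factor polynomial in the normalized cost range and noise level. The upper bound involves neither the state dimension nor an information gain. For an RKHS of dimension $d$, one barrier certificate can force $e^{\Omega(d)}$ noiseless observations, although polynomially many suffice without constraints. Finally, polynomially many observations suffice whenever the Hamiltonian is the largest root of a real-rooted polynomial of bounded degree. This covers a smooth barrier-certified update with a nonquadratic control cost.

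## 1 Introduction

Reinforcement learning (RL) for physical systems has to deal with continuous states, continuous time (CT), and safety constraints that apply during learning. Ohnishi, Yukawa, Johansson, and Sugiyama [1] proposed a framework for all three. Given a model, they place the value function (VF) of the current policy in an RKHS and estimate it from observations of the immediate cost. They then update the policy by a quadratic program (QP) that contains a control barrier certificate [2]. Their analysis concerns one evaluation and one update. It leaves open whether a kernel model of the VF is enough to find a near-optimal safe policy, and at what cost in data.

A minimal assumption for this purpose is that the RKHS contains the *optimal* VF. Guarantees for kernel-based RL usually assume more, such as closure under Bellman updates, and they depend on the information gain of the kernel [3, 4]. For discrete-time (DT) problems with $d$ features, realizability of the optimal VF suffices when the number of actions is fixed [5], but not when it grows [6]. These results do not cover a control-affine system, which has a continuum of inputs but a very special dependence on them.

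In this paper, we answer the question for discounted problems with known control-affine dynamics and pointwise observations of an unknown state cost. For a quadratic control cost, we identify the parameter $\rho$ that governs the worst-case sample complexity, with bounds that match up to a constant in the exponent. In dimension $d$, the unconstrained problem is polynomial. With one certificate, however, no learner improves on exhaustive search over VFs by more than a logarithmic factor in the exponent. We then give an algebraic condition on the Hamiltonian under which constrained learning remains polynomial. Table 1 summarizes these results. All of them count observations, and we make no claim of computational efficiency.

**Table 1: Worst-case sample complexity when only the optimal VF is realizable.** Polynomial factors in the accuracy and the cost range are omitted.

| Setting | Complexity | Reference |
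|---|---|---|
| DT, $A$ actions, horizon $T$ | $(dT)^{O(A)}$ | [5] |
| DT, growing number of actions | at least $2^{\Omega(\min(d^{1/4},T^{1/2}))}$ | [6] |
| CT, quadratic cost, convex constraints, arbitrary RKHS | $e^{\Theta(\rho)}$ | Theorem 1 |
| CT, quadratic cost, one certificate, dimension $d\le\rho$ | between $e^{\Omega(d)}$ and $e^{O(d\log\rho)}$ | Theorem 1 |
| CT, real-rooted Hamiltonian of fixed degree $m$ | $\tilde O(d^{m+1})$ | Theorem 2 |

## 2 Problem setting

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants. The state obeys
$$dx=(f(x)+g(x)u)\,dt+\eta(x)\,dw,\qquad x(0)=x_0\in\mathcal X,$$
where $\mathcal X\subset\mathbb R^{n_x}$ is compact, $w$ is a Brownian motion, and $f,g,\eta$ are known and Lipschitz near $\mathcal X$. The allowed inputs at $x$ form a known nonempty closed convex set $\mathcal S(x)\subset\mathbb R^{n_u}$. For a control process $u$, put
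$$\langle F\rangle_u:=\beta E\int_0^\infty e^{-\beta t}F(x(t),u(t))\,dt,\qquad\beta>0 .$$
A nonanticipating control is *admissible* if $x(t)\in\mathcal X$ and $u(t)\in\mathcal S(x(t))$ for all $t$, and $\langle|u|^2\rangle_u<\infty$.

The immediate cost is $R(x,u)=Q(x)+\ell(x,u)$. The control cost $\ell$ is known, continuous, and convex in $u$, while $Q$ is unknown. The objective is $J(u):=\langle R\rangle_u/\beta$. The *quadratic case* is $\ell=\frac12|u|^2$; a positive definite weight can be absorbed by rescaling $u$.

Let $\mathcal H$ be an RKHS of dimension $d\le\infty$ whose kernel $\kappa$ is $C^4$ near $\mathcal X\times\mathcal X$. Its elements are $C^2$, and evaluation of their derivatives is continuous [7]. Let $\mathcal B:=\{V\in\mathcal H:\|V\|\le B\}$, and define
$$UV:=\beta V-f^{\mathsf T}\nabla V-\tfrac12{\rm tr}(\eta\eta^{\mathsf T}\nabla^2V),\qquad \Psi(x)V:=-g(x)^{\mathsf T}\nabla V(x),$$
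$$H(x,p):=\max_{u\in\mathcal S(x)}\,[\,p^{\mathsf T}u-\ell(x,u)\,],\qquad \mathcal TV(x):=UV(x)+H(x,\Psi(x)V).$$
A *greedy policy* $\phi_V$ selects a maximizer for $p=\Psi(x)V$.

**Assumption 1.** The Hamiltonian $H$ is finite and continuous. Every $V\in\mathcal B$ has a greedy policy that generates an admissible control, whose law is measurable in $V$.

**Assumption 2.** Some $V^*\in\mathcal B$ satisfies $\mathcal TV^*=Q$ on $\mathcal X$.

By Lemma A.1, $V^*(x_0)$ is then the minimum of $J$. An admissible control is *$\varepsilon$-optimal* if $J(u)\le V^*(x_0)+\varepsilon$.

A problem has *one certificate* if it is quadratic, $\eta=0$, $\mathcal X=\{b\ge0\}$ for a $C^2$ function $b$, and
$$\mathcal S(x)=\{u\in\mathbb R^{n_u}:\nabla b(x)^{\mathsf T}(f(x)+g(x)u)+\alpha b(x)\ge0\},\tag{1}$$
where $\alpha>0$ and $u=0$ satisfies the inequality strictly on $\mathcal X$. In this case $\phi_V$ is the QP update of [1], and Assumption 1 holds. Indeed, the projection of $p$ onto $\{a^{\mathsf T}u\le a_0\}$ is locally Lipschitz in $(p,a,a_0)$ for $a_0>0$, and the closed loop satisfies $\dot b\ge-\alpha b$.

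In each *episode*, the learner runs an admissible control from $x_0$ for a finite time and observes the cost once. The observation noise is conditionally $\sigma$-sub-Gaussian. The learner *succeeds* if, with probability at least $3/4$, it returns an $\varepsilon$-optimal control that uses no further cost observations.

Finally, let $\Lambda>0$ bound the squared Hilbert–Schmidt norm
$$\|\Psi(x)\|_{\rm HS}^2={\rm tr}\big[g(x)^{\mathsf T}\nabla_x\nabla_y^{\mathsf T}\kappa(x,y)|_{y=x}\,g(x)\big],\qquad x\in\mathcal X .$$
Let $\Omega\ge\sigma$ be a known bound on $|R(x,\phi_V(x))|$ over $\mathcal X\times\mathcal B$. We set
$$\rho:=\frac{\Lambda B^2}{\beta\varepsilon},\qquad\omega:=\frac{\Omega}{\beta\varepsilon}.$$

## 3 Barrier-certified learning in RKHSs

If the learner could query $\Psi(x)V^*$ at the states it visits, a kernel adaptive filter would find a good policy in $O(\rho)$ steps. These queries are unavailable, but their answers carry only $O(\rho)$ useful bits, so the learner can guess them. It proceeds as follows.

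1. Run the filter with Gaussian noise in place of its error signal.
2. Repeat this $e^{O(\rho)}$ times and keep every iterate.
3. Use cost observations to select the best greedy policy.

To *sample from* $\phi_V$ means to run $\phi_V$ from $x_0$ for an independent exponential time of rate $\beta$ and take the final state.

> **Algorithm 1: Noise-driven kernel adaptive filter**
>
> Set $T=\lceil4\rho\rceil$ and $s^2=\beta\varepsilon/4$.
>
> Repeat $\lceil9e^{2T}\rceil$ times: set $V_0=0$ and, for $k=0,\dots,T-1$,
> - add $V_k$ to the list of candidates;
> - sample $z_k$ from $\phi_{V_k}$ and draw $\xi_k\sim\mathcal N(0,s^2I)$;
> - let $V_{k+1}$ be the projection of $V_k+\Lambda^{-1}\Psi(z_k)^*\xi_k$ onto $\mathcal B$.
>
> Let $M$ be the number of candidates. For each candidate $V$, average the observed cost over $\lceil64\omega^2\log(16M)\rceil$ samples from $\phi_V$. Return the policy with the smallest average.

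Every executed policy is greedy for some element of $\mathcal B$, so the state stays in $\mathcal X$ throughout learning.

## 4 Theoretical analyses

The main theorem shows that this simple procedure has the optimal exponent, up to a constant factor.

**Theorem 1.** *Consider the quadratic case under Assumptions 1 and 2.*

*(a) Algorithm 1 succeeds with at most $C(1+\omega^2)e^{9\rho}$ episodes. If $d<\infty$, testing a net of $\mathcal B$ succeeds with at most $C(1+\omega^2)(1+2\sqrt\rho)^{2d}$ episodes.*

*(b) For every $n\ge C$, there are a system with one certificate and $\beta=1$, a kernel, an accuracy $\varepsilon$, and a finite family of costs with $\rho,\omega\le n$, such that every learner that succeeds on the whole family needs $e^{cn}$ observations. This holds even if the learner may evaluate $Q$ exactly at arbitrary points of $\mathcal X$. The example can be chosen in either of two ways:*

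- *(i) the kernel is linear, $d=n_x\le n$, the dynamics are smooth, and $\mathcal X$ is convex;*
- *(ii) there is a single input, the system is linear and time-periodic, with its phase counted as a state, and $d\le n^2$.*

*Proof.* See Appendices A–D. ∎

Let $N^*(d,\bar\rho)$ be the worst-case number of episodes needed for quadratic problems with $\dim\mathcal H\le d$ and $\rho,\omega\le\bar\rho$. Theorem 1(a) and Theorem 1(b)(i) give
$$c\min\{d,\bar\rho\}\le\log N^*(d,\bar\rho)\le C\min\{d\log\bar\rho,\ \bar\rho\}\qquad\text{if }\min\{d,\bar\rho\}\ge C .\tag{2}$$
In example (i), the number of inputs is proportional to $d$, and the constant $c$ that we obtain is extremely small.

The lower bounds rest on the identity
$$\mathcal TV=\Big[UV+\tfrac12|\Psi V|^2\Big]-\tfrac12{\rm dist}(\Psi V,\mathcal S)^2,\tag{3}$$
which holds in the quadratic case. We construct many functions $V_\theta$ for which the bracket is the same function of $x$. The corresponding costs then differ only where the certificate is active. The learner cannot find this region without knowing $\theta$, yet a near-optimal policy has to visit it. The following example shows the mechanism with moderate constants.

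**Special case: a linear system with the quadratic kernel.** Let $\dot x=-x+u$ on the unit ball of $\mathbb R^{n+1}$, with $\beta=1$, $b=1-|x|^2$, and $\alpha=2$. The certificate (1) reads $x^{\mathsf T}u\le1$. Take $\kappa(x,y)=(x^{\mathsf T}y)^2$ and
$$V_\theta(x)=-\tfrac32(\theta^{\mathsf T}x)^2,\qquad\theta=\Big(\tfrac12,\ \tfrac{\sqrt3}{2\sqrt n}\,\varsigma\Big),$$
with $\varsigma$ uniform on $\{\pm1\}^n$. The bracket in (3) vanishes, so
$$\mathcal TV_\theta(x)=-\frac{(3(\theta^{\mathsf T}x)^2-1)_+^2}{2|x|^2}\in[-2,0].$$
Fix $x$, and let $v$ be a unit vector parallel to its last $n$ coordinates. Then $(\theta^{\mathsf T}x)^2\le\frac14+\frac3{4n}(\varsigma^{\mathsf T}v)^2$. By Hoeffding's inequality, $\Psi(x)V_\theta$ violates the certificate with probability at most $2e^{-n/18}$. At $x_0=(1,0,\dots,0)$, the optimal value is $-3/8$. Lemma A.2 therefore shows that accuracy $\varepsilon=1/8$ requires at least $\frac38e^{n/18}-32$ observations.

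Here $B=3/2$ and $\Lambda=2(n+2)$, so $\rho=36(n+2)$. This example is already sharp in $\rho$, but its dimension is of order $n^2$. Appendix C reaches dimension $O(n)$ by replacing the products $\theta_i\theta_j$ with a sparse system of products taken from an expander code.

**Policy updates with polynomial sample complexity.** The following property of the Hamiltonian rules out this kind of hiding.

**Definition 1.** The Hamiltonian is *real-rooted of type $(m,r)$* if there are measurable real functions $H=H_1\ge H_2\ge\dots\ge H_r$ such that, for every $x$,
$$P_x(y,p):=\prod_{i=1}^r\big(y-H_i(x,p)\big)$$
is a polynomial in $(y,p)$ of total degree at most $m$.

**Theorem 2.** *Under Assumptions 1 and 2, let $d<\infty$, let $H$ be real-rooted of type $(m,r)$, and put $D_m=\binom{d+m}{m}$. Let $\Omega'\ge\sigma$ be a known number such that*
$$|Q(x)-UV(x)-H_i(x,\Psi(x)V)|\le\Omega',\qquad|\mathcal TV(x)-\mathcal TV'(x)|\le\Omega'\|V-V'\|/B$$
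*for all $x\in\mathcal X$, $i\le r$, and $V,V'\in\mathcal B$. For every $N\ge2$, there is a learner that runs greedy policies $\phi_{V_1},\dots,\phi_{V_N}$ in $N$ episodes and satisfies*
$$\frac1N\sum_{k=1}^NE\big[J(\phi_{V_k})-V^*(x_0)\big]\le\frac{C\Omega'}{\beta}\left(\frac{dD_m\log^2(ND_m)}{N}\right)^{1/(2r)}.$$

*Proof.* See Appendix E. ∎

By Markov's inequality, returning one of these policies uniformly at random succeeds once the right-hand side is at most $\varepsilon/4$.

The unconstrained quadratic case has $H=\frac12|p|^2$, which is of type $(2,1)$. Hence $\tilde O(d^3(\Omega'/\beta\varepsilon)^2)$ episodes suffice, whatever the number of inputs.

A constraint can destroy this property. For $\mathcal S=(-\infty,1]$, the Hamiltonian equals $p^2/2$ for $p\le1$ and $p-1/2$ for $p\ge1$. A polynomial that vanishes on the first piece of the graph vanishes on the whole parabola. For $p>1$ it therefore has a root larger than $H$.

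## 5 Relations to existing works

First, the bounds in [3, 4] assume that Bellman updates stay in the RKHS, and they depend on its information gain. The dimension-free analysis of [8] also uses assumptions on Bellman updates and on the sampling distribution. Theorem 1(a) uses only the norm of $V^*$, at an exponential price that Theorem 1(b) shows to be necessary in the worst case. Its proof combines two known ideas: learning from labels on the learner's own trajectories [9], and guessing the labels of an online learner [10].

Second, exponential lower bounds under linear realizability were established in [11] for DT action-value functions with exponentially many actions. For optimal VFs with polynomially many actions, [6] proves the bound in Table 1. Hiding a reward in a spherical cap is also familiar from nonlinear bandits [12]. In Theorem 1(b), the dynamics are known, the observations are exact, and the discount rate is fixed. The size of the input set does not explain the difficulty, because Theorem 2 applies when all inputs are allowed.

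Third, TensorPlan [5] multiplies the Bellman residuals of finitely many actions. Theorem 2 extends this idea to the roots of a polynomial, which need not correspond to actions. Its unconstrained quadratic case is in essence a bilinear-class argument [13] and serves here as a comparison. The statistical part of its proof follows [14, 15].

Lastly, Mou [16] obtains model-free guarantees for uniformly elliptic diffusions. Our upper bounds need no ellipticity, and our lower bounds use deterministic systems.

## 6 Applications and practical implementation

**Gaussian kernels.** For $\kappa(x,y)=\exp(-|x-y|^2/2h^2)$, we may take $\Lambda=\sup_x\|g(x)\|_F^2/h^2$. The bound of Theorem 1(a) thus depends on the strength of the actuators, with no explicit dependence on $n_x$. Each iterate of Algorithm 1 is a combination of at most $T$ directional derivatives of the kernel. The algorithm uses $f$ and $\eta$ only through the sets $\mathcal S(x)$.

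**A smooth barrier-certified update.** Choose an ellipsoid of certified inputs, $\mathcal S(x)=\{\bar u(x)+G(x)v:|v|\le1\}$, with $\bar u,G$ Lipschitz and $G$ invertible. For a bounded scalar input, the certified set is already an interval. Use the control cost $\ell=\tau(1-\sqrt{1-|v|^2})$ with $\tau>0$. Then
$$H=p^{\mathsf T}\bar u-\tau+\sqrt{\tau^2+|G^{\mathsf T}p|^2},\qquad\phi_V=\bar u+\frac{GG^{\mathsf T}\Psi V}{\sqrt{\tau^2+|G^{\mathsf T}\Psi V|^2}} .$$
Changing the sign of the square root gives $H_2$, so the type is $(2,2)$. Theorem 2 gives safe learning in $\tilde O(d^3(\Omega'/\beta\varepsilon)^4)$ episodes. This choice changes the control problem, and Assumption 2 must hold for the changed problem.

## 7 Conclusion and future work

For known control-affine dynamics with a discounted quadratic control cost, we determined the worst-case exponent of learning from an RKHS model of the optimal VF. We also showed that one barrier certificate can change the dependence on the dimension from polynomial to exponential, and that real-rooted Hamiltonians of bounded degree avoid this change.

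Three questions remain open. The first is whether the logarithm in (2) is needed. The second is whether $e^{\Omega(d)}$ observations can be necessary with a single input. The third is to characterize all Hamiltonians that permit polynomial sample complexity, since we have only shown Definition 1 to be sufficient.

## Appendix A: Tools to prove Theorem 1

Put $\Delta_V(x,u):=H(x,\Psi(x)V)-u^{\mathsf T}\Psi(x)V+\ell(x,u)$. This quantity is nonnegative on $\mathcal S(x)$ and vanishes at $\phi_V(x)$.

**Lemma A.1.** *For every $V\in\mathcal H$ and every admissible $u$,*
$$\beta\,(J(u)-V(x_0))=\langle Q-\mathcal TV+\Delta_V\rangle_u .\tag{A.1}$$
*In particular, $V^*(x_0)=\min J$. In the quadratic case, every $V\in\mathcal B$ satisfies*
$$J(\phi_V)-V^*(x_0)\le\frac{\mathcal E(V)}{2\beta},\qquad\mathcal E(V):=\big\langle|\Psi(V^*-V)|^2\big\rangle_{\phi_V}.\tag{A.2}$$

*Proof.* The function $V$ and its first two derivatives are bounded on $\mathcal X$. Itô's formula for $e^{-\beta t}V(x(t))$ therefore gives $\beta V(x_0)=\langle UV+u^{\mathsf T}\Psi V\rangle_u$. Subtracting this from $\beta J(u)$ proves (A.1). Taking $V=V^*$ identifies the minimum.

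In the quadratic case, $H(x,p)=\frac12|p|^2-\frac12{\rm dist}(p,\mathcal S(x))^2$. Its gradient in $p$ is the projection onto $\mathcal S(x)$, which is $1$-Lipschitz. With $p=\Psi V$ and $p^*=\Psi V^*$, we obtain
$$\Delta_{V^*}(x,\phi_V(x))=H(x,p^*)-H(x,p)-(p^*-p)^{\mathsf T}\nabla_pH(x,p)\le\tfrac12|p^*-p|^2 .$$
Together with (A.1), this proves (A.2). ∎

**Lemma A.2.** *Consider a problem with one certificate and $\beta=1$. Let $\theta$ be random in a finite set. Suppose that the functions $V_\theta\in\mathcal B$ satisfy $UV_\theta+\frac12|\Psi V_\theta|^2=Q_0$ for one function $Q_0$, and put $Q_\theta:=\mathcal TV_\theta$. Assume that*

1. *$\Pr[\Psi(x)V_\theta\notin\mathcal S(x)]\le\pi_1$ for every $x\in\mathcal X$;*
2. *every fixed deterministic admissible control is $2\varepsilon$-optimal for $Q_\theta$ with probability at most $\pi_2$.*

*Then a learner that makes $N$ exact evaluations of $Q_\theta$ returns an $\varepsilon$-optimal control with probability at most $N\pi_1+2\pi_2$.*

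*If $Q_0=0$, $Q_\theta\ge-A$, and $V_\theta(x_0)\le-3\varepsilon$ for all $\theta$, then condition 1 implies condition 2 with $\pi_2=A\pi_1/\varepsilon$.*

*Proof.* The dynamics do not depend on $\theta$, so only cost evaluations are informative. Fix the learner's random seed and answer its queries by $Q_0$. The resulting $N$ query points and the output do not depend on $\theta$. By (3), the true run coincides with this run except with probability $N\pi_1$.

The output may be a randomized control. If it is $\varepsilon$-optimal, Markov's inequality shows that its realization is $2\varepsilon$-optimal with probability at least $1/2$. By condition 2 and Fubini's theorem, the output is thus $\varepsilon$-optimal with probability at most $2\pi_2$.

For the last claim, a $2\varepsilon$-optimal control satisfies $\langle-Q_\theta\rangle_u\ge-J(u)\ge\varepsilon$. For fixed $u$, the variable $\langle-Q_\theta\rangle_u$ is nonnegative and has mean at most $A\pi_1$. Markov's inequality completes the proof. ∎

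## Appendix B: Proof of Theorem 1(a)

Let $\mathbb P$ be the law of one run of the filter. Define a second law $\mathbb Q$ by the same recursion, except that
$$\xi_k\sim\mathcal N\big(\Psi(z_k)(V^*-V_k),\,s^2I\big).$$
Under $\mathbb Q$, the error before projection is
$$(I-\Lambda^{-1}\Psi^*\Psi)(V^*-V_k)-\Lambda^{-1}\Psi^*\zeta_k,$$
where $\Psi=\Psi(z_k)$ and $\zeta_k\sim\mathcal N(0,s^2I)$ is independent of $(V_k,z_k)$. Projection onto $\mathcal B$ does not increase the error, and $\|\Psi\|^2\le\|\Psi\|_{\rm HS}^2\le\Lambda$. Hence
$$E_{\mathbb Q}\|V^*-V_{k+1}\|^2\le E_{\mathbb Q}\|V^*-V_k\|^2-\Lambda^{-1}E_{\mathbb Q}\mathcal E(V_k)+\Lambda^{-1}s^2 .$$
Summing over $k$ and using $\Lambda B^2=4\rho s^2\le Ts^2$ gives
$$\sum_{k<T}E_{\mathbb Q}\mathcal E(V_k)\le2Ts^2=T\beta\varepsilon/2 .\tag{B.1}$$

Let $\mathcal G$ be the event that $\min_{k<T}\mathcal E(V_k)\le\beta\varepsilon$. By (B.1) and Markov's inequality, $\mathbb Q(\mathcal G)\ge1/2$. The conditional law of $z_k$ given the past is the same under both laws, so the chain rule and (B.1) give
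$${\rm KL}(\mathbb Q\|\mathbb P)=\frac1{2s^2}\sum_{k<T}E_{\mathbb Q}\mathcal E(V_k)\le T .$$
The data-processing inequality gives ${\rm KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal G)\log(1/\mathbb P(\mathcal G))-\log2$. It follows that $\mathbb P(\mathcal G)\ge e^{-2T}/4$. By (A.2), the list contains an $\varepsilon/2$-optimal candidate except with probability $e^{-9/4}<1/8$.

A cost observation at a sample from $\phi_V$ has conditional mean $\beta J(\phi_V)$ and is sub-Gaussian with variance proxy $2\Omega^2$. With the stated number of samples, all $M$ averages are within $\beta\varepsilon/4$ of their means except with probability $1/8$. The returned policy is then $\varepsilon$-optimal. Since $M=T\lceil9e^{2T}\rceil$, the number of episodes is at most $C(1+\omega^2)e^{9\rho}$.

If $d<\infty$, use a $(B/\sqrt\rho)$-net of $\mathcal B$ as the list. It can be chosen with $M\le(1+2\sqrt\rho)^d$ elements, and one of them has $\mathcal E(V)\le\Lambda B^2/\rho=\beta\varepsilon$. The same selection step applies, and $M\log(16M)\le CM^2$. ∎

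## Appendix C: Proof of Theorem 1(b)(i)

We construct examples with $d,\rho,\omega\le Cn$ that need $e^{cn}$ observations, for a sequence of sizes $n$ with bounded ratios. The statement then follows by changing the constants.

### C.1 The code

We use the expander code and the recovery trees of Hemenway, Ostrovsky, and Wootters [17], with the inner code of Guo, Kopparty, and Sudan [18]. We include the arguments for the properties that we need.

**Inner code.** Let $q=2^s$. The inner code consists of the binary functions on $\mathbb F_q^{32}$ that sum to zero on every affine line. We show that its rate is at least $3/4$ for large $s$. The line–point incidence matrix has the same rank over $\mathbb F_2$ and $\mathbb F_q$, so it suffices to count monomials $y^a$, $0\le a_i<q$, that sum to zero on all lines.

The restriction of $y^a$ to a line is a combination of powers $t^{j_1+\dots+j_{32}}$, where the binary digits of $j_i$ form a subset of those of $a_i$. Such a power sums to zero over $\mathbb F_q$ unless its exponent is a positive multiple of $q-1$.

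Suppose that all the $a_i$ have digit zero at six common consecutive positions. Multiplication by a power of $2$ modulo $q-1$ rotates the digits, and a suitable rotation makes every $j_i$ smaller than $q/64$. If the original sum is positive, the rotated sum lies in $(0,q/2)$. The original sum is then not a multiple of $q-1$.

The fraction of exponents $a$ without six such positions is at most $(1-2^{-192})^{\lfloor s/6\rfloor}$. Fix $s$ so that this is at most $1/4$. From now on,
$$q,\qquad K:=q^2=2^L,\qquad D:=(q^{32}-1)^2$$
are absolute constants.

**Expander code.** For every degree $k\ge3$ and every even $n_0$, there is a $k$-regular bipartite multigraph with $n_0$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{k-1}$ [19]. Take degree $q^{32}$, and let $\mathsf E$ be the edge set. At each vertex, identify the incident edges with $\mathbb F_q^{32}$. Let $\mathcal C\subset\mathbb F_2^{\mathsf E}$ consist of the words that lie in the inner code at every vertex. Counting constraints gives $\dim\mathcal C\ge|\mathsf E|/2$.

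Let $e$ be an edge, and let $j$ be one of the $D$ pairs $(v,v')$ of nonzero directions. At the left endpoint of $e$, replace $e$ by the other $q-1$ edges on its line of direction $v$. Replace each of these in the same way at its right endpoint, using $v'$. This yields a list $\Gamma(e,j)$ of $(q-1)^2\le K$ edges, with repetitions allowed, such that
$$z_e=\sum_{e'\in\Gamma(e,j)}z_{e'}\qquad(z\in\mathcal C).\tag{C.1}$$

Let $P(e,e')$ be the probability that a uniform entry of $\Gamma(e,j)$, for uniform $j$, equals $e'$. Then $P=P_{\rm L}P_{\rm R}$, where each factor moves to a uniformly chosen different edge at the left or right endpoint. In particular, $P$ is doubly stochastic.

Each factor is within $1/(q^{32}-1)$ in operator norm of the projection that averages over all edges at that endpoint. By the singular value bound, the product of the two projections is within $2q^{-16}$ of the global average $\Pi$. Hence
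$$\|P-\Pi\|\le3q^{-16}.\tag{C.2}$$

**Concentration.** For $F\subset\mathsf E$, let ${\rm rk}F$ be the rank of the corresponding coordinate functionals on $\mathcal C$. Choose an inclusion-maximal $F$ with ${\rm rk}F\le|F|/4$, and put
$$\mathcal C':=\{z\in\mathcal C:z|_F=0\},\qquad\mathsf E':=\mathsf E\setminus F,\qquad n:=|\mathsf E'| .$$
Then $|\mathsf E|\ge n\ge\dim\mathcal C'\ge|\mathsf E|/4$. By maximality, every $G\subset\mathsf E'$ has rank ${\rm rk}(F\cup G)-{\rm rk}F\ge|G|/4$ on $\mathcal C'$.

Edmonds' theorem [20] states that a finite family of vectors splits into four linearly independent subfamilies if every subfamily $G$ has rank at least $|G|/4$. Thus $\mathsf E'$ splits into four sets, on each of which a uniform word of $\mathcal C'$ has independent uniform coordinates.

Let $z^1,z^2$ be independent and uniform in $\mathcal C'$, and let $z^3=z^1+z^2$. Define $\theta_{(e,\nu)}:=(-1)^{z^\nu_e}$ for $e\in\mathsf E'$ and $\nu\in\{1,2,3\}$. These $3n$ signs form twelve groups, each consisting of independent uniform signs. Hölder's inequality gives $E\exp(\sum v_i\theta_i)\le\exp(6|v|^2)$ for every $v\in\mathbb R^{3n}$, and hence
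$$\Pr\Big[\sum v_i\theta_i>t\Big]\le\exp\Big(-\frac{t^2}{24|v|^2}\Big)\qquad(t>0).\tag{C.3}$$

### C.2 The system

**Nodes and rules.** Call the pairs $(e,\nu)$ *roots*. To each root attach $D$ complete binary trees of depth $L$, one for each $j$, which share only that root. In tree $j$, label one leaf by each entry of $\Gamma(e,j)$ that lies in $\mathsf E'$, and leave the other leaves blank.

A leaf labeled $e'$ receives the sign $\theta_{(e',\nu)}$, and a blank leaf receives the sign $1$. An inner node receives the product of the signs of its two children. By (C.1), this is consistent at the root.

We use two kinds of *rules* $r=(i;i',i'')$.

- In a *tree rule*, $i'$ and $i''$ are the children of $i$ in one tree.
- In a *leaf rule*, $i$ is a leaf labeled $e'$ below a root $(e,\nu)$, and $i',i''$ are the two roots $(e',\nu')$ with $\nu'\ne\nu$.

Every rule satisfies $\theta_i=\theta_{i'}\theta_{i''}$. Give it weight $\lambda_r=1/D$ if $i$ is a root, and $\lambda_r=1$ otherwise. For every node $i$ other than a blank leaf, the weights of the rules starting at $i$ sum to $1$.

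**Barrier.** The state has one coordinate $x_i$ for each node. Let $I_e$ consist of the three roots over $e$ and their trees, so that $|I_e|\le6DK$. Put $s_i=1$ at roots and $s_i=32^l/D$ at depth $l\ge1$. Fix an even integer $k$ with $2^k\ge6DK$, and define
$$m_e(x):=\Big(2^{-k}+\sum_{i\in I_e}(x_i/s_i)^k\Big)^{1/k},\qquad b(x):=1-\frac1n\sum_{e\in\mathsf E'}m_e(x)^2 .$$
The function $b$ is smooth and concave. The set $\mathcal X=\{b\ge0\}$ is compact and contains $x_0:=0$ in its interior. On $\mathcal X$, we have $\sum m_e^2\le n$ and $\sum m_e\le n$.

**Dynamics.** For $i\in I_e$, put $a_i=\sqrt{2s_im_e}$ and $\tilde a_i=2x_i/a_i$. These functions are smooth because $m_e\ge1/2$. Moreover, $|\tilde a_i|\le a_i$ because $|x_i|\le s_im_e$. Let $f(x)=-x$. Writing $\mathbf e_i$ for the coordinate vectors, let $g$ have the columns
$$g_r=\sqrt{\lambda_r}\,(a_i\mathbf e_{i'}+\tilde a_i\mathbf e_{i''})\quad\text{for each rule }r,\qquad g_e=\tfrac14\mathbf e_{(e,1)}\quad\text{for each }e\in\mathsf E' .$$

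Take $\beta=1$, $\alpha=2$, the linear kernel, and $V_\theta(x)=-\theta^{\mathsf T}x$. Then $UV_\theta=-2\theta^{\mathsf T}x$ and $\Psi V_\theta=g^{\mathsf T}\theta$. Since $a_i\tilde a_i\theta_{i'}\theta_{i''}=2x_i\theta_i$, we obtain
$$UV_\theta+\tfrac12|\Psi V_\theta|^2=\frac n{32}+\frac12\sum_r\lambda_r(a_i^2+\tilde a_i^2)-2\sum_{i\ {\rm blank}}x_i=:Q_0(x),$$
which does not depend on $\theta$.

### C.3 The certificate is rarely active

Fix $x\in\mathcal X$ and put $\gamma:=-\frac12\nabla b(x)$. For $i\in I_e$,
$$s_i\gamma_i=\frac{m_e}n\Big(\frac{x_i}{s_im_e}\Big)^{k-1}.$$
Hölder's inequality and $|I_e|^{1/k}\le2$ give
$$s_i|\gamma_i|\le\frac{m_e}n,\qquad\sum_{i\in I_e}s_i|\gamma_i|\le\frac{2m_e}n.\tag{C.4}$$
The certificate (1) reads $\gamma^{\mathsf T}gu\le\gamma^{\mathsf T}x+b$, and
$$\gamma^{\mathsf T}x+b=1-\frac1n\sum_e2^{-k}m_e^{2-k}\ge\frac34 .$$
In particular, $u=0$ is strictly feasible. We now bound $\gamma^{\mathsf T}gg^{\mathsf T}\theta$ by grouping the columns of $g$.

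**The columns $g_e$.** By (C.4), they contribute at most $\frac1{16n}\sum m_e\le1/16$.

**Tree rules.** Any rule with $i\in I_e$ contributes
$$\lambda_r(a_i\gamma_{i'}+\tilde a_i\gamma_{i''})(a_i\theta_{i'}+\tilde a_i\theta_{i''}).$$
This is a linear form in $(\theta_{i'},\theta_{i''})$. The absolute values of its two coefficients sum to at most
$$4\lambda_rs_im_e\,(|\gamma_{i'}|+|\gamma_{i''}|).\tag{C.5}$$
For a tree rule, $\lambda_rs_i=s_{i'}/32=s_{i''}/32$. Every nonroot node is a child in exactly one tree rule. By (C.4), the tree rules therefore contribute at most
$$\frac18\sum_em_e\sum_{i\in I_e}s_i|\gamma_i|\le\frac14 .$$

**Leaf rules.** A leaf has $s_i=K^5/D$. For a leaf in $I_e$ labeled $e'$, the bound (C.5) is at most $8K^5m_em_{e'}/(Dn)$. There are at most $3DKP(e,e')$ such leaves. The pair $(e,e')$ thus contributes a linear form in the three root signs over $e'$, whose coefficients have absolute sum at most
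$$\frac An\,P(e,e')\,m_em_{e'},\qquad A:=24K^6=24q^{12}.$$

Put $\tau=32A$, and call $e$ *heavy* if $m_e>\tau$. Extend the vector $m$ by zero to $\mathsf E$, and let $h$ be its restriction to the heavy edges. Then $\|h\|_1\le n/\tau$, $\|m\|_1\le n$, and $|h|\le|m|\le\sqrt n$. By (C.2), for every $\theta$, the pairs with a heavy member contribute at most
$$\frac An\,(h^{\mathsf T}Pm+m^{\mathsf T}Ph)\le2A\Big(\frac1\tau+3q^{-16}\Big)\le\frac18,$$
where we used $q\ge8$.

The remaining pairs contribute a fixed linear form in the $3n$ root signs. The columns of $P$ sum to $1$, so each coefficient has absolute value at most $A\tau^2/n$. By (C.3), this form exceeds $1/8$ with probability at most $e^{-c_1n}$ for an absolute constant $c_1>0$.

The four bounds add up to $9/16<3/4$. Hence condition 1 of Lemma A.2 holds with $\pi_1=e^{-c_1n}$.

### C.4 The loss and the parameters

Fix $x\in\mathcal X$ and $u\in\mathcal S(x)$. If $g^{\mathsf T}\theta\in\mathcal S(x)$, the inputs $u_e$ belonging to the columns $g_e$ give
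$$\Delta_{V_\theta}(x,u)=\tfrac12|g^{\mathsf T}\theta-u|^2\ge\tfrac1{32}\,\#\{e:\theta_{(e,1)}\ne{\rm sgn}\,u_e\},$$
where ${\rm sgn}\,0:=1$. By (C.3), the count is at least $n/4$ except with probability $e^{-n/96}$. Thus
$$\Pr[\Delta_{V_\theta}(x,u)<n/128]\le\pi':=\pi_1+e^{-n/96}.$$

Let $\varepsilon=n/512$. By (A.1), a deterministic $2\varepsilon$-optimal control spends at least half of its discounted time in the set $\{\Delta_{V_\theta}<n/128\}$. By Fubini's theorem and Markov's inequality, condition 2 of Lemma A.2 holds with $\pi_2=2\pi'$. Success therefore requires $N\pi_1+4\pi'\ge3/4$, which gives $N\ge e^{cn}$ for large $n$.

Finally, $B^2=d\le6DKn$. On $\mathcal X$,
$$\|g\|_F^2\le\frac n{16}+4\sum_em_e\sum_{i\in I_e}s_i\le Cn,$$
so $\rho\le Cn$. Since $0\in\mathcal S(x)$, we have $|\phi_V|^2\le\Lambda B^2$ and $0\le H(x,\Psi V)\le\Lambda B^2/2$ for all $V\in\mathcal B$. Together with $|UV_\theta|\le Cn$, this gives $\omega\le Cn$. ∎

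## Appendix D: Proof of Theorem 1(b)(ii)

Let $n$ be a multiple of $1296$. The state is $(x,\tau)\in\mathbb R^n\times\mathbb R/\mathbb Z$, where the phase lies on a circle embedded in the plane. Put $\psi(\tau)=\sin^2(\pi n\tau)$. Let $g_i=n\psi$ on $[(i-1)/n,i/n]$ and $g_i=0$ elsewhere. The dynamics are
$$\dot x=-x+g(\tau)u,\qquad\dot\tau=1,\qquad u\in\mathbb R .$$

**Barrier.** Let $\bar x_i$ be the periodic solution of $\bar x_i'=-\bar x_i+g_i+1$. Since $\int_0^1g_i=1/2$, we have $1\le\bar x_i\le2$. Put $y_i=x_i/\bar x_i(\tau)$, $b=1-|y|^2/n$, and $\alpha=1$. Then
$$\dot y_i=\frac{g_i(u-y_i)-y_i}{\bar x_i}.$$
Using $y_i(u-y_i)\le u^2/4$ and $\sum_ig_i\le n$, we obtain $\dot b+b\ge1-u^2/2$. Hence every $u\in[-1,1]$ is strictly feasible. Also, $|x|\le2\sqrt n$ on $\mathcal X$.

**Value functions.** Let $h$ be the periodic solution of $h'=-3h+\psi^2$. It is smooth, has period $1/n$ and mean $1/8$, and satisfies $|h'|\le1$. Therefore $1/9\le h\le1/7$. For $\theta\in\{\pm1\}^n$, put
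$$t_\theta:=\theta^{\mathsf T}x/n,\qquad V_\theta:=-\frac{t_\theta^2}{2h(\tau)}.$$
With $\beta=1$, we have $|\Psi V_\theta|=\psi|t_\theta|/h\le9|t_\theta|\le18$ and
$$UV_\theta+\tfrac12|\Psi V_\theta|^2=\frac{t_\theta^2}{2h^2}\,(-3h-h'+\psi^2)=0 .$$
Thus $Q_0=0$ and $Q_\theta\ge-162$. Moreover, $\Psi V_\theta$ is feasible whenever $|t_\theta|\le1/9$.

Fix the first $n/1296$ signs to be $1$, and draw the others independently and uniformly. The fixed signs contribute at most $1/18$ to $|t_\theta|$. Hoeffding's inequality then gives $\pi_1=2e^{-n/2592}$.

Start at phase $0$, with $x_i=36$ on the fixed coordinates and $x_i=0$ on the others. This state lies in $\mathcal X$ and has $t_\theta=1/36$, so its value is at most $-7/2592$. Lemma A.2 with $\varepsilon=1/1296$ gives $N\ge e^{cn}$ for large $n$.

**Parameters.** Use the kernel $(x^{\mathsf T}x')^2/(h(\tau)h(\tau'))$. It has dimension $n(n+1)/2$, and $B=\|V_\theta\|=1/(2n)$. We may take $\Lambda=\sup4|g|^2|x|^2/h^2\le Cn^3$. Hence $\rho\le Cn$, and $|\phi_V|^2\le\Lambda B^2$ gives $\omega\le Cn$. Rescaling $n$ by a constant proves the claim. ∎

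## Appendix E: Proof of Theorem 2

Put $\delta_V:=(Q-\mathcal TV)/\Omega'$. Let $\mathcal N$ be a $(B/N)$-net of $\mathcal B$ with at most $(1+2N)^d$ elements. It contains some $V^\circ$ with $\|\delta_{V^\circ}\|_\infty\le1/N$. Put $\Gamma=4\log(2N|\mathcal N|)$.

**The learner.** Let $y_j=Q(z_j)+\epsilon_j$ be the observation in episode $j$ after subtracting $\ell$, and define
$$L_k(V):=\sum_{j<k}\big(y_j-\mathcal TV(z_j)\big)^2/\Omega'^2 .$$
Call $V\in\mathcal N$ *plausible* in episode $k$ if $L_k(V)\le\min_{\mathcal N}L_k+2\Gamma+2$. The learner chooses a plausible $V_k$ with the smallest value at $x_0$, samples $z_k$ from $\phi_{V_k}$, and observes $y_k$.

**Confidence.** Put $S_k(V)=\sum_{j<k}\delta_V(z_j)^2$. The processes
$$\exp\Big(\pm\frac1{2\Omega'}\sum_{j<k}\epsilon_j\delta_V(z_j)-\frac18S_k(V)\Big)$$
are nonnegative supermartingales. By the maximal inequality and a union bound, the following holds with probability at least $1-1/N$ for all $k$ and all $V\in\mathcal N$:
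$$\tfrac12S_k(V)-\Gamma\le L_k(V)-\sum_{j<k}\epsilon_j^2/\Omega'^2\le\tfrac32S_k(V)+\Gamma .$$
On this event, $V^\circ$ is always plausible and
$$S_k(V_k)\le8\Gamma+7.\tag{E.1}$$

**Linearization.** Define
$$F(x,V):=\Omega'^{-r}P_x\big(Q(x)-UV(x),\Psi(x)V\big).$$
This is a product of $r$ numbers in $[-1,1]$, the smallest of which is $\delta_V(x)$. Hence
$$\delta_V(x)_+^r\le|F(x,V)|\le|\delta_V(x)|\le1.\tag{E.2}$$

Since $F$ is a polynomial of degree at most $m$ in $V$, the functions $F(\cdot,V)$, $V\in\mathcal N$, span a space of dimension at most $D_m$. Choose among them a basis of maximal volume. By Cramer's rule, $F(x,V)=X(x)^{\mathsf T}W(V)$ for $V\in\mathcal N$, where all entries of $X$ and $W$ lie in $[-1,1]$.

Put $X_k=X(z_k)$ and $\Sigma_k=I/D_m+\sum_{j<k}X_jX_j^{\mathsf T}$. On the confidence event, (E.1) and (E.2) give $W(V_k)^{\mathsf T}\Sigma_kW(V_k)\le8\Gamma+8$. The Cauchy–Schwarz inequality then yields
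$$F(z_k,V_k)^2\le(8\Gamma+8)\min\{1,X_k^{\mathsf T}\Sigma_k^{-1}X_k\}.$$
We have $\min\{1,t\}\le2\log(1+t)$ and $1+X_k^{\mathsf T}\Sigma_k^{-1}X_k=\det\Sigma_{k+1}/\det\Sigma_k$. Summing over $k$ and using (E.2) gives
$$\sum_{k\le N}\delta_{V_k}(z_k)_+^{2r}\le16(\Gamma+1)D_m\log(1+ND_m)\le CdD_m\log^2(ND_m).\tag{E.3}$$

**The excess cost.** Applying (A.1) to $V_k$ and its greedy policy gives
$$\beta\big(J(\phi_{V_k})-V_k(x_0)\big)=\Omega'E[\delta_{V_k}(z_k)\mid\text{past}].$$
Applying it to an optimal control gives $\beta(V(x_0)-V^*(x_0))\le\Omega'\|\delta_V\|_\infty$ for every $V\in\mathcal B$. On the confidence event, $V_k(x_0)\le V^\circ(x_0)\le V^*(x_0)+\Omega'/(\beta N)$. Outside it, we use $|\delta_V|\le1$. Taking expectations and applying Hölder's inequality to (E.3), we obtain
$$\frac\beta{N\Omega'}\sum_{k\le N}E\big[J(\phi_{V_k})-V^*(x_0)\big]\le\left(\frac{CdD_m\log^2(ND_m)}N\right)^{1/(2r)}+\frac3N .$$
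The last term is absorbed into the first by enlarging the constant in the theorem. ∎
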